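# A Globalized Newton Method Solves Random Well-Conditioned Bound-Constrained Quadratic Programs in O(log log n) Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method for the Moreau-Yosida regularization has a local superlinear convergence theory. For a piecewise quadratic problem, that theory applies only after the optimal piece has been found. This paper shows that in high dimension superlinear convergence can begin long before then. We apply the algorithm of Fukushima and Qi, with exact evaluations, to bound-constrained convex quadratic programs in $n$ variables that have a bounded condition number, uniformly random eigenvectors and a Gaussian linear term. With high probability it finds the exact solution in $O(\log\log n)$ iterations from every starting point within distance $O(\sqrt n)$. For nonnegativity constraints, a spectrum with variance bounded away from zero, and the metric that yields the primal-dual active set method, the count from the worst such starting point is $(1+o(1))\log\log n/\log(4/3)$.

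## 1 Introduction

Let $Q$ be a symmetric $n\times n$ matrix with $\mu I\preceq Q\preceq LI$, $\mu>0$, and consider the problem

$$\text{minimize}\quad q(x)=\tfrac12\langle x,Qx\rangle-\langle c,x\rangle\quad\text{subject to}\quad x\in X=\prod_{i=1}^n[a_i,b_i].\tag{1}$$

Here $a_i<b_i$, and at least one endpoint of each interval is finite. Let $f$ be the sum of $q$ and the indicator function of $X$. Problem (1) is equivalent to minimizing the Moreau-Yosida regularization

$$F(x)=\min_z\Big\{f(z)+\tfrac12\langle z-x,M(z-x)\rangle\Big\}.\tag{2}$$

We fix $\lambda>0$ and treat two metrics.

- The *Euclidean metric* is $M=\lambda^{-1}I$, as in [7].
- The *explicit metric* is $M=\lambda^{-1}I-Q$ with $\lambda L<1$. The minimizer in (2) is then the projection of $x-\lambda(Qx-c)$ on $X$, so no inner iteration is needed [14, 16]. Full Newton steps for this $F$ are the steps of the primal-dual active set method [8].

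Fukushima and Qi [7] minimize a Moreau-Yosida regularization by a generalized Newton method with a relaxed line search. Using semismoothness [17], they prove that unit steps are eventually accepted and that convergence is superlinear. For (1), this argument applies once the iterate lies in a quadratic piece of $F$ containing the solution, and then only one step remains. It gives no estimate of the time needed to get there. Yet experiments with methods of this kind show very few iterations, almost regardless of the dimension [12, 13].

The purpose of this paper is to prove such behavior. For the random problems of Section 6, which have bounded condition number, we obtain the following results with high probability.

1. From every starting point within distance $O(\sqrt n)$ of the solution, the algorithm terminates in at most $2\log\log n/\log(4/3)+O(1)$ iterations. The factor 2 disappears if all bounds are one-sided (Theorem 3). This covers nonnegative least squares and, through its dual, the Lasso, for overdetermined Gaussian designs with Gaussian noise (Corollary 1).
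2. For $X=\Re^n_+$, the explicit metric and a spectrum with variance bounded away from zero, the constant $1/\log(4/3)$ is exact for the worst starting point (Theorem 4).
3. The summable slack in the line search of [7], introduced there to absorb evaluation errors, matters even when evaluations are exact. Without it, some instances and starting points require order $\log n$ iterations (Example 1).

The upper bound rests on a deterministic theorem (Theorem 2). When few coordinates are misclassified, they hardly interact, and each is corrected as if it were a one-dimensional problem. Only the weak interaction creates new misclassifications.

Earlier analyses of globalized semismooth Newton methods, including the recent ones in [2, 6], combine a global result with an asymptotic local rate. For our random problems, global linear convergence gives $O(\log n)$ iterations. Geometric convergence is also known for active set methods in sparse regression [11], and the classical average-case bounds for pivoting methods are polynomial [1]. The closest idea is the mesh-independence theory of Hintermüller and Ulbrich [9]. It also limits the size of the nearly degenerate set, but it relies on a smoothing operator in a limiting function space. We know of no earlier doubly logarithmic bound for exact termination on the problems studied here.

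## 2 Preliminaries

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend on the fixed parameters of the problem class and of the algorithm, but not on $n$, which is assumed sufficiently large. For an index set $S$, the vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere.

Let $p(x)$ be the minimizer in (2), and put

$$R=Q+M,\qquad y(x)=Qx-c,\qquad y^p(x)=y(x)+R(p(x)-x).$$

Thus $y^p(x)$ is the gradient at $p(x)$ of the smooth part of the minimand in (2). The function $F$ is convex and differentiable, with gradient $g(x)=M(x-p(x))$. The map $p$ is nonexpansive in the norm defined by $M$. The solution $\bar x$ of (1) satisfies $p(\bar x)=\bar x$ and $F(\bar x)=q(\bar x)=\min F$; see [10, Section XV.4].

A *working set* $\pi$ declares each coordinate to be free or fixed at a specified finite endpoint. It assigns to coordinate $i$ the *piece* $(-\infty,a_i]$, $[a_i,b_i]$ or $[b_i,\infty)$, according as $i$ is fixed at $a_i$, free, or fixed at $b_i$. Let $x^\pi$ minimize $q$ subject only to the equations for the fixed coordinates.

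We call $\pi$ *admissible at $x$* if $p(x)$ satisfies these equations and $y^p_i(x)=0$ for all free $i$. By the optimality conditions for (2), admissible working sets exist, and

$$p_i(x)-t\,y_i^p(x)\ \text{ lies in the piece assigned by }\pi\text{ for every }t>0.\tag{3}$$

Let $Z_\pi$ be the inverse of the principal submatrix of $R$ on the free coordinates, padded with zeros. Put $V_\pi=M-MZ_\pi M$.

**Proposition 1** *We have $(Q^{-1}+M^{-1})^{-1}\preceq V_\pi\preceq M$. The map $g$ is Lipschitz continuous and strongly monotone, with constants independent of $n$. Every element of the B-subdifferential $\partial_Bg(x)$ is $V_\pi$ for some $\pi$ admissible at $x$. For any admissible $\pi$, the direction $d=-V_\pi^{-1}g(x)$ satisfies*

$$x+d=x^\pi,\qquad F(x)+\tfrac12\langle g(x),d\rangle=q(x^\pi).\tag{4}$$

**Proof.** The matrix inequalities follow from $0\preceq Z_\pi\preceq R^{-1}$. Replace $X$ in (2) by the affine set defined by $\pi$. The result is a quadratic function $F_\pi$ with Hessian $V_\pi$, minimizer $x^\pi$ and minimum $q(x^\pi)$. On the polyhedron where $\pi$ is admissible, $F$ and $F_\pi$ have the same values and gradients. These finitely many polyhedra cover $\Re^n$, and the remaining assertions follow. □

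Put $\bar y=y(\bar x)$ and $\bar z=\bar x-\bar y$. The *margin* $m_i$ is the distance from $\bar z_i$ to the nearest finite endpoint of $[a_i,b_i]$. We assume that all margins are positive, as they are almost surely in Section 6. Let

$$B=\{i\mid a_i<\bar x_i<b_i\},\qquad N=\{1,\dots,n\}\setminus B.$$

Then $\bar y_B=0$, and $|\bar y_i|=m_i$ for $i\in N$.

Let $e_i(\pi)$ be the distance from $\bar z_i$ to the piece assigned by $\pi$. The support $S(\pi)$ of $e(\pi)$ is the set of misclassified coordinates, and $e_i(\pi)\ge m_i$ on it. We say that $\pi$ *reverses* $i\in N$ if it fixes $i$ at the endpoint opposite to $\bar x_i$. Put $r(\pi)=\|e(\pi)\|/\sqrt n$, and define $r'(\pi)$ in the same way using only the reversed coordinates. If all bounds are one-sided, then $r'(\pi)=0$.

**Proposition 2** *For every working set $\pi$,*

$$\|x^\pi-\bar x\|\le C\|e(\pi)\|,\qquad F(x^\pi)-q(x^\pi)\le C\|e(\pi)\|^2.$$

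*If $\pi$ is admissible at $x$, then $\|e(\pi)\|\le C\|x-\bar x\|$.*

**Proof.** Let $h=x^\pi-\bar x$ and $e=e(\pi)$. For fixed $i$ we have $|h_i|\le e_i$. For free $i$ we have $|(Qh)_i|=|\bar y_i|\le e_i$. Solving for the free part of $h$ gives $\|h\|\le C\|e\|$.

If $\bar y_ih_i\ne0$, then $|\bar y_i|\le e_i$. Hence $q(x^\pi)-q(\bar x)\ge\langle\bar y,h\rangle\ge-C\|e\|^2$. Since $F(x^\pi)-F(\bar x)\le C\|h\|^2$, the second inequality follows.

Finally, $p-y^p$ is Lipschitz continuous and equals $\bar z$ at $\bar x$. The last assertion therefore follows from (3). □

## 3 Algorithm

**Algorithm:**

**Step 0** (Initialization). Fix $\sigma\in(0,\frac12)$ and $\rho\in(0,1)$. Choose $x^0\in\Re^n$, put $\varepsilon_k=n/(k+1)^2$ for all $k$, and set $k:=0$.

**Step 1** (Search direction). If $g(x^k)=0$, stop. Otherwise take any $\pi_k$ admissible at $x^k$, and compute $d^k:=-V_{\pi_k}^{-1}g(x^k)$.

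**Step 2** (Line search). Let $\tau_k$ be the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ with

$$F(x^k+\tau d^k)\le F(x^k)+\sigma\tau\langle g(x^k),d^k\rangle+\varepsilon_k.\tag{5}$$

Set $x^{k+1}:=x^k+\tau_kd^k$, increase $k$ by one, and go to Step 1. □

This is the algorithm of [7] with exact evaluations. The shift $\alpha_kI$ used there is unnecessary, since $V_{\pi_k}$ is uniformly positive definite. The factor $n$ in $\varepsilon_k$ is the scale of $F$ when the coordinates have order one. By (4),

$$x^{k+1}=(1-\tau_k)x^k+\tau_kx^{\pi_k}.\tag{6}$$

## 4 Global Convergence

From now on we assume that

$$\|x^0-\bar x\|\le\Gamma_0\sqrt n,\tag{7}$$

where $\Gamma_0>0$ is an arbitrary fixed constant. We write $r_k=r(\pi_k)$ and $r_k'=r'(\pi_k)$.

**Theorem 1** *There is a constant $\bar\tau\in(0,1)$ such that, for every $k$,*

$$\tau_k\ge\bar\tau,\qquad \|x^k-\bar x\|\le\frac{C\sqrt n}{k+1},\qquad r_k\le\frac C{k+1}.$$

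*Moreover, $\tau_k=1$ whenever $r_k\le\gamma/(k+1)$.*

**Proof.** By Proposition 1, inequality (5) holds, even without $\varepsilon_k$, for all $\tau$ below a positive constant. This gives $\bar\tau$.

Put $\Delta_k=F(x^k)-F(\bar x)$. Strong convexity gives $-\langle g(x^k),d^k\rangle\ge\gamma\Delta_k$, so

$$\Delta_{k+1}\le(1-\gamma)\Delta_k+n/(k+1)^2.$$

Since $\Delta_0\le Cn$, we obtain $\Delta_k\le Cn/(k+1)^2$. Strong convexity and Proposition 2 give the bounds on $x^k$ and $r_k$.

Because $\sigma<\frac12$, equation (4) shows that $\tau=1$ satisfies (5) if $F(x^{\pi_k})-q(x^{\pi_k})\le\varepsilon_k$. By Proposition 2, this holds when $Cnr_k^2\le\varepsilon_k$. □

## 5 Superlinear Convergence before Identification

For $1\le s\le n$ and $0<r\le1$, define

$$\theta(s)=\Big(\frac sn\Big(1+\log\frac ns\Big)\Big)^{1/2},\qquad \chi(r)=r^{1/3}\Big(3+\log\frac1r\Big)+n^{-1/3},$$

and put $\theta(0)=0$. Both functions are increasing, and $\theta$ is subadditive. We use two conditions, with a constant $\Gamma\ge1$.

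**(A1)** Every margin is at least $n^{-2}$. For $s\ge\log n$, the $s$-th smallest margin is at least $s/(\Gamma n)$.

**(A2)** There are diagonal matrices $\Gamma^{-1}I\preceq\Omega_Q\preceq\Omega_R\preceq\Gamma I$ with the following property. If $H\in\{Q,R\}$, $S$ is an index set, and $h$ satisfies $(Hh)_{B\setminus S}=0$ and $h_{N\setminus S}=0$, then

$$\|(Hh-\Omega_Hh)_S\|\le\Gamma\,\theta(|S|)\,\|h\|.$$

Condition (A1) limits the number of nearly degenerate coordinates. Condition (A2) says that a small set of coordinates is almost uncoupled once the others have been eliminated according to the optimal working set.

Applying (A1) to the larger half of the margins in $S(\pi)$ gives

$$|S(\pi)|\le C\big(\log n+r(\pi)^{2/3}n\big).\tag{8}$$

The next lemma is the main estimate. It allows convex combinations of Newton points so that it also applies to damped steps.

**Lemma 1** *Assume (A1) and (A2). Let $\hat x$ be a convex combination of $x^{\pi^1},\dots,x^{\pi^J}$, where $r(\pi^j)\le r\le1$ for all $j$. Let $\|x-\hat x\|\le\beta r\sqrt n$ with $0\le\beta\le1$, and let $\pi$ be admissible at $x$. Then, with $\eta=(J\chi(r)+\beta)r$,*

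$$r'(\pi)\le C\eta,\qquad r(\pi)\le C\eta+\sum_{j=1}^Jr'(\pi^j).$$

**Proof.** Take $\hat\pi$ admissible at $\hat x$. Let $U$ be the union of $S(\pi)$, $S(\hat\pi)$ and all the $S(\pi^j)$. By Proposition 2, each of these working sets has $r(\cdot)\le Cr$. Hence (8) gives $\theta(|U|)\le CJ\chi(r)$. Write $u\approx v$ if $\|(u-v)_U\|\le C\eta\sqrt n$, and put

$$x^*=\bar x-\Omega_Q^{-1}\bar y.$$

The vector $h=x^{\pi^j}-\bar x$ satisfies the hypothesis of (A2) with $H=Q$ and $S=U$. Therefore

$$y(x^{\pi^j})\approx\Omega_Q(x^{\pi^j}-x^*).$$

Let $\tilde x^j$ agree with $x^{\pi^j}$ on the fixed coordinates of $\pi^j$, and with $x^*$ on the free ones. Since $y(x^{\pi^j})$ vanishes on the free coordinates, $x^{\pi^j}\approx\tilde x^j$. Taking the given convex combination, we get

$$\hat x\approx\tilde x,\qquad y(\hat x)\approx\Omega_Q(\hat x-x^*),\tag{9}$$

where $\tilde x$ is the same combination of the $\tilde x^j$.

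Next let $h=p(\hat x)-\hat x$, so that $Rh=y^p(\hat x)-y(\hat x)$ and $\|h\|\le Cr\sqrt n$. On $B\setminus U$ both $y^p(\hat x)$ and $y(\hat x)$ vanish. On $N\setminus U$ both $p(\hat x)$ and $\hat x$ agree with $\bar x$. So (A2) gives $Rh\approx\Omega_Rh$. Using the Lipschitz continuity of $p$ and $y^p$, and then (9), we obtain

$$p(x)-\Omega_R^{-1}y^p(x)\approx\hat x-\Omega_R^{-1}y(\hat x)\approx t:=(I-\Omega_R^{-1}\Omega_Q)\tilde x+\Omega_R^{-1}\Omega_Qx^*.$$

Let $\delta_i$ be the distance from $t_i$ to the piece assigned by $\pi$. By (3), $\|\delta_U\|\le C\eta\sqrt n$.

Each $t_i$ is a convex combination of $x_i^*$, with weight at least $\Gamma^{-2}$, and of endpoints at which some $\pi^j$ fixes $i$. Up to interchanging the endpoints, there are three cases for $i\in S(\pi)$.

(i) $i\in B$, and $\pi$ fixes $i$ at $a_i$. Then $x_i^*=\bar x_i$, so $\delta_i\ge\Gamma^{-2}(\bar x_i-a_i)=\Gamma^{-2}e_i(\pi)$.

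(ii) $\bar x_i=b_i$, and $\pi$ fixes $i$ at $a_i$. Then $x_i^*\ge b_i+m_i/\Gamma$, so $\delta_i\ge\Gamma^{-3}(b_i-a_i+m_i)=\Gamma^{-3}e_i(\pi)$.

(iii) $\bar x_i=b_i$, and $i$ is free in $\pi$, so $e_i(\pi)=m_i$. If no $\pi^j$ reverses $i$, then $t_i\ge b_i+\Gamma^{-3}m_i$, and again $\delta_i\ge\Gamma^{-3}e_i(\pi)$. If $\pi^j$ reverses $i$, then $e_i(\pi)\le e_i(\pi^j)$.

Case (ii) proves the first inequality. The three cases together prove the second. □

**Theorem 2** *Assume (A1), (A2) and (7). Let $\iota=1$ if all bounds are one-sided, and $\iota=2$ otherwise. There is a constant $k_0$ such that, from iteration $k_0$ until termination,*

$$\tau_k=1,\qquad r_{k+\iota}\le C\chi(r_k)\,r_k.\tag{10}$$

*The algorithm reaches $\bar x$ in at most*

$$\iota\,\frac{\log\log n}{\log(4/3)}+C$$

*iterations.*

**Proof.** We consider only $k\le n$; the argument will show that termination occurs in this range. Let $k$ exceed a sufficiently large constant, and put $J=\lceil\log^2k\rceil$. By (6),

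$$x^k=\beta x^{k-J}+(1-\beta)\hat x,\qquad 0\le\beta\le(1-\bar\tau)^J,$$

where $\hat x$ is a convex combination of $x^{\pi_{k-J}},\dots,x^{\pi_{k-1}}$. By Theorem 1 and Proposition 2, Lemma 1 applies with $r=C/k$. Its first inequality gives

$$r'_k\le Ck^{-4/3}\log^3k.$$

Inserting this bound for the preceding $J$ indices in its second inequality gives

$$r_k\le Ck^{-4/3}\log^5k.$$

Theorem 1 now shows that $\tau_k=1$ for all $k\ge k_0$, with $k_0$ independent of $n$.

For such $k$ we have $x^{k+1}=x^{\pi_k}$, and the algorithm terminates if $r_k=0$. Otherwise Lemma 1, with $J=1$ and $\beta=0$, gives

$$r'_{k+1}\le C\chi(r_k)r_k,\qquad r_{k+1}\le C\chi(r_k)r_k+r'_k.$$

For one-sided bounds this is (10). In general, $r_k'\le r_k$ gives $r_{k+1}\le2r_k$ after enlarging $k_0$. A second application of the two inequalities then gives (10) with $\iota=2$.

It remains to count iterations. Put $t_j=\log(1/r_{k_0+\iota j})$. By enlarging $k_0$, we make all $t_j$ exceed any prescribed constant. As long as $t_j\le\log n$, (10) yields

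$$t_{j+1}\ge\tfrac43t_j-2\log t_j.$$

For large $t$, the function $\phi(t)=t-7\log t$ is increasing and satisfies $\phi(\frac43t-2\log t)\ge\frac43\phi(t)$. Thus $t_j\ge(4/3)^j$ in this range. Hence $t_j\ge\log n$ for some $j\le\log\log n/\log(4/3)+1$.

Once $r_k\le1/n$, each application of (10) multiplies $r_k$ by at most $n^{-1/4}$. After seven applications, $\|e(\pi_k)\|<n^{-2}$. By (A1) this forces $e(\pi_k)=0$, and so $x^{k+1}=\bar x$. □

## 6 Random Problems

We now specify the random model. Fix $\delta>0$ and a finite list of *types*. Each type consists of an interval as in (1) and a real number. Every coordinate is given a type, which determines $[a_i,b_i]$ and a number $c_i^0$. Every type is used at least $\delta n$ times. Let

$$Q=OQ_0O^T,\qquad c=c^0+O\Psi\xi.\tag{11}$$

Here $Q_0$ and $\Psi$ are arbitrary symmetric matrices with eigenvalues in $[\mu,L]$. The matrix $O$ is uniform on $SO(n)$, and $\xi$ is an independent standard Gaussian vector.

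**Theorem 3** *In model (11), for either metric, (A1) and (A2) hold with probability at least $1-C/n$, with $\Gamma$ independent of $n$. On this event the conclusions of Theorem 2 hold simultaneously for all starting points satisfying (7) and all admissible choices in Step 1.*

The difficulty is that the partition $(B,N)$ in (A2) depends on $Q$. We first study $\bar z$, and then show that conditioning on it preserves enough symmetry.

We use two concentration inequalities. A 1-Lipschitz function of $\xi$ deviates from its mean by $t$ or more with probability at most $2\exp(-t^2/2)$. On a product of groups $SO(n_j)$ with $n_j\ge\gamma n$, equipped with the Frobenius metric, the corresponding bound is $2\exp(-\gamma'nt^2)$ for a constant $\gamma'>0$ [15, Theorem 5.17].

**Lemma 2** *The margins are almost surely positive. With probability at least $1-C/n$, condition (A1) holds and*

$$\|\bar z_S\|\le C\sqrt n\,\theta(|S|)\quad\text{for all }S.\tag{12}$$

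*Let $\mathcal I$ be an interval of length $\alpha$ within a fixed bounded set. Except with probability $C\exp(-\gamma\alpha^4n)$, every type has at least $\gamma\alpha n$ coordinates with $\bar z_i\in\mathcal I$.*

**Proof.** Compare the solutions for two linear terms and the same $Q$. Their differences satisfy $\Delta c=Q\Delta x-\Delta y$ and $\Delta x_i\Delta y_i\le0$. Hence

$$|\Delta z_i|=|\Delta x_i|+|\Delta y_i|,\qquad\mu\|\Delta x\|^2\le\langle\Delta x,\Delta c\rangle.$$

It follows that $\|\Delta z\|\le C\|\Delta c\|$. If $\Delta c$ is supported on $S$, we also get

$$\|\Delta c\|\le L\|\Delta x\|+\|\Delta y_S\|\le L\big(\|\Delta z_S\|\,\|\Delta c\|/\mu\big)^{1/2}+\|\Delta z_S\|,$$

so $\|\Delta c\|\le C\|\Delta z_S\|$. Thus, with $O$ and the other entries of $c$ fixed, the map $c_S\mapsto\bar z_S$ is bi-Lipschitz with uniform constants.

The conditional law of $c_S$ is Gaussian, with covariance between $\mu^2I$ and $L^2I$. Therefore $\bar z_S$ has a density bounded by $C^{|S|}$, and

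$$\Pr\{\text{at least }s\text{ margins are}\le t\}\le\binom ns(Ct)^s\le(Cnt/s)^s.$$

This proves positivity of the margins. It also proves (A1), on taking $(s,t)=(1,n^{-2})$, and then $t=s/(\Gamma n)$ for $s\ge\log n$ with $\Gamma$ large.

The Lipschitz estimate gives $\|\bar z\|\le C(\sqrt n+\|\xi\|)$. Replacing $(Q,c)$ by $(Q',c+(Q'-Q)\bar x)$ leaves $\bar z$ unchanged. So $\bar z$ is $C$-Lipschitz in $\xi$ and $C(\sqrt n+\|\xi\|)$-Lipschitz in $O$. Apply concentration first in $\xi$, and then in $O$ to the conditional mean. For every 1-Lipschitz $\phi$ we obtain

$$\Pr\{|\phi(\bar z)-\mathbb E\phi(\bar z)|\ge t\}\le4\exp(-\gamma t^2).\tag{13}$$

Coordinates of one type have the same law, by invariance under even permutations. Hence $\mathbb E\bar z_i^2\le C$. There are at most $\exp(n\theta(s)^2)$ sets of size $s$, and $n\theta(s)^2\ge\log n$. So (13) with $\phi(z)=\|z_S\|$ and a union bound prove (12).

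For the last assertion, condition on $O$ and all $c_j$ with $j\ne i$. Since $\mathbb E\bar z_i^2\le C$, with probability at least $\frac12$ the map $c_i\mapsto\bar z_i$ sends the conditional mean of $c_i$ into $[-C,C]$. The preimage of $\mathcal I$ is then an interval of length at least $\gamma\alpha$, within a bounded distance of that mean. Hence $\Pr\{\bar z_i\in\mathcal I\}\ge\gamma\alpha$, and the same holds for the middle half of $\mathcal I$.

Now evaluate a tent function of height one on $\mathcal I$ at each $\bar z_i$ of one type, and add the values. The sum has mean at least $\gamma\alpha n$ and Lipschitz constant at most $2\sqrt n/\alpha$. Inequality (13) completes the proof. □

Divide the coordinates into *classes*, according to their type and the piece containing $\bar z_i$. Let $\mathcal V$ be the span of the vectors $\mathbf 1_A$ and $\bar z_A$, as $A$ runs over the classes. Its dimension is bounded, and it is the sum of a subspace supported on $B$ and one supported on $N$.

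Apply the last part of Lemma 2 to two separated intervals inside each piece. With probability at least $1-C/n$, every class $A$ has at least $\gamma n$ elements, and the component of $\bar z_A$ orthogonal to $\mathbf 1_A$ has norm at least $\gamma\sqrt n$. Together with (12), this gives

$$|B|,|N|\ge\gamma n,\qquad\|h_S\|\le C\theta(|S|)\|h\|\quad\text{for all }h\in\mathcal V\text{ and all }S.\tag{14}$$

For a subspace $\mathcal W$, let $G(\mathcal W)$ be the group of matrices in $SO(B)\times SO(N)$ that fix $\mathcal W$ pointwise. We shall use the following fact.

**(I)** Suppose the law of $Y$ is invariant under a compact group, and the map $T$ is equivariant. Then the conditional law of $Y$ given $T(Y)$ is invariant under the stabilizer of $T(Y)$.

To see this, write $Y=WY_0$ with $W$ uniform on the group and independent of $Y_0$. Applying a uniform element of the stabilizer of $T(Y)$ multiplies $W$ on the right by a uniform element of the stabilizer of $T(Y_0)$. This changes neither $T(Y)$ nor the law of $W$ given $Y_0$.

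**Lemma 3** *Given $\bar z$, the law of $Q$ is invariant under conjugation by $G(\mathcal V)$.*

**Proof.** Fix a working set $\pi$. It determines a partition into free and fixed coordinates, and into classes. Consider the pairs of rotations of the free and the fixed coordinates that fix all class indicators. They fix $c^0$ and the vector of prescribed endpoints. So they preserve the law of $(Q,c)$, and $z^\pi=x^\pi-y(x^\pi)$ is equivariant.

Up to a null set, $\pi$ is optimal exactly when $z^\pi$ lies in the interiors of the pieces of $\pi$. This event is determined by $z^\pi$, and on it $z^\pi=\bar z$. Apply (I) with $T=z^\pi$ for each $\pi$. □

For a matrix $H$, let $D(H)$ be the diagonal matrix with entries $\operatorname{tr}(H_{BB})/|B|$ on $B$ and $\operatorname{tr}(H_{NN})/|N|$ on $N$. The next proof uses the net argument for restricted isometries [3].

**Lemma 4** *Condition on a value of $\bar z$ for which (14) holds. Let $H=H(Q)$ be a matrix with $\|H\|\le C$ that is equivariant under conjugation by $SO(B)\times SO(N)$. With probability at least $1-C/n$,*

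$$\|(H-D(H))_{SS}\|\le C\theta(|S|)\quad\text{for all }S.$$

**Proof.** By Lemma 3 it suffices to treat $WHW^T$, with $H$ fixed and $W$ uniform on $G(\mathcal V)$. Conjugation by $W$ does not change $D(H)$.

The mean of $WHW^T$ is block diagonal with respect to $\mathcal V$ and its orthogonal complements in $\Re^B$ and $\Re^N$. On each complement it is a scalar, which differs from the corresponding entry of $D(H)$ by $O(1/n)$. Let $u,v$ be unit vectors supported on a set of size $s$. By (14), their projections on $\mathcal V$ have norm at most $C\theta(s)$. So the mean of

$$\langle u,(WHW^T-D(H))v\rangle$$

is $O(\theta(s))$. This expression is $C$-Lipschitz in $W$. It therefore deviates from its mean by $t\theta(s)$ with probability at most $2\exp(-\gamma t^2n\theta(s)^2)$.

For each $S$, take a $\frac14$-net of the unit sphere of $\Re^S$ with at most $9^s$ points. The norm of a matrix is at most twice the maximum of its bilinear form on this net. Over all $S$ of size $s$ there are at most $\exp(Cn\theta(s)^2)$ pairs of net points. A union bound with a large constant $t$ finishes the proof. □

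**Proof of Theorem 3.** Lemma 2 gives (A1). For $H\in\{Q,R\}$, consider the principal pivot transform

$$P(H)=\begin{pmatrix}H_{BB}^{-1}&-H_{BB}^{-1}H_{BN}\\ H_{NB}H_{BB}^{-1}&H_{NN}-H_{NB}H_{BB}^{-1}H_{BN}\end{pmatrix}.$$

It maps $v=(Hh)_B+h_N$ to $h_B+(Hh)_N$. It is bounded and equivariant, so Lemma 4 applies to it.

Let $d_B,d_N$ be the two entries of $D(P(H))$, and put $E=P(H)-D(P(H))$. Define $\Omega_H$ to be $1/d_B$ on $B$ and $d_N$ on $N$. These numbers lie between the extreme eigenvalues of $H$. Since $Q\preceq R$, monotonicity of inverses and Schur complements gives $\Omega_Q\preceq\Omega_R$.

If $h$ is as in (A2), then $v$ is supported on $S$. Moreover, $Hh-\Omega_Hh$ equals $-Ev/d_B$ on $B$ and $Ev$ on $N$. Thus (A2) follows from Lemma 4. □

**Corollary 1** *Let $A$ be an $n'\times n$ matrix with independent $\mathcal N(0,1/n')$ entries, where $n'\ge(1+\delta)n$. Let $u=Ax^\natural+s\xi'$, where $s>0$ is fixed and $\xi'$ is an independent standard Gaussian vector. Suppose the entries of $x^\natural$ come from a fixed finite set, each value occurring at least $\delta n$ times. With probability at least $1-C/n$, the algorithm solves each of the following problems exactly in $O(\log\log n)$ iterations, from every starting point of norm $O(\sqrt n)$:*

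*(i) minimize $\|Ax-u\|^2$ over $\Re^n_+$, or over $[a,b]^n$ with fixed $a<b$;*

*(ii) the dual of the Lasso problem $\min\frac12\|Ax-u\|^2+\nu\|x\|_1$, with fixed $\nu>0$.*

**Proof.** Put $H=A^TA$. Its law is rotation invariant, and its eigenvalues lie in a fixed compact subset of $(0,\infty)$ except with exponentially small probability [5, Theorem II.13]. We may write $H=OH_0O^T$ with $O$ uniform and independent of $H_0$, and condition on $H_0$.

In (i), use the variable $x-x^\natural$. The Hessian is $H$, and the linear term is conditionally $\mathcal N(0,s^2H)$. This is model (11).

In (ii), the dual minimizes $\frac12\langle w,H^{-1}w\rangle-\langle H^{-1}A^Tu,w\rangle$ over $[-\nu,\nu]^n$, and the Lasso solution is $H^{-1}(A^Tu-w)$. The linear term is conditionally $\mathcal N(x^\natural,s^2H^{-1})$. This is again model (11).

In both cases (12) gives (7). □

The following example shows that Theorem 3 fails for the ordinary Armijo rule.

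**Example 1** Take $Q=I$, $X=\Re^n_+$, $c$ standard Gaussian and $M=9I$, which is a metric of both kinds. Let $\rho=\frac12$, and replace $\varepsilon_k$ by $0$. A coordinate $i\in N$ contributes $m_i^2\phi(x_i/m_i)$ to $F$, where

$$\phi(t)=4.5\,t^2\quad(t\le\tfrac19),\qquad\phi(t)=0.45(t+1)^2-0.5\quad(t\ge\tfrac19).$$

Let $K=\lfloor\frac12\log_8n\rfloor$. With probability tending to one, there are $i_1,\dots,i_K\in N$ with $8^{-j}\le m_{i_j}\le2\cdot8^{-j}$. Start with $x_{i_j}/m_{i_j}=2^j-1$, and with all other coordinates optimal.

We claim that at iteration $k$ these ratios equal $2^{j-k}-1$ for $j\ge k$, and $0$ for $j<k$. Suppose this holds for some $k<K$, and put $m=m_{i_{k+1}}$. Successive margins decrease by a factor of at least 4, so

$$F(x^k)-F(\bar x)\le0.45\,m^2\sum_{j\ge1}16^{1-j}4^j=2.4\,m^2.$$

The unit step sends every positive ratio $t$ to $-1$. It gives an excess of at least $4.5\,m^2$ and is rejected. The half step sends $t$ to $(t-1)/2$ and lowers $\phi$ by at least $0.3(t+1)^2$. The line search asks only for $0.45\sigma(t+1)^2$, so this step is accepted. This proves the claim, and the method takes $K\ge\gamma\log n$ iterations. □

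## 7 Sharpness of the Iteration Bound

**Theorem 4** *In model (11), let $X=\Re^n_+$, use the explicit metric, and assume that*

$$\tfrac1n\operatorname{tr}Q_0^2-\big(\tfrac1n\operatorname{tr}Q_0\big)^2\ge\delta.$$

*With probability tending to one, there is a starting point with $\|x^0-\bar x\|=o(\sqrt n)$ from which the algorithm needs at least*

$$\frac{\log\log n-3\log\log\log n}{\log(4/3)}-C$$

*iterations. Consequently, the largest iteration count over the starting points (7) is $(1+o(1))\log\log n/\log(4/3)$, with probability tending to one.*

The proof constructs a slow trajectory backwards. Each misclassified set is chosen so that its weak effects add up on the next one.

Write $P=P(Q)$, $D=D(P)$ and $E=P-D$, and let $d$ be the entry of $D$ on $B$. The block $E_{BB}$ is symmetric. The margin vector is $m=\bar x+\bar y$. A working set $\pi$ is now determined by $S=S(\pi)$, and $e(\pi)=m_S$.

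At $x=x^\pi$, the vector $v=y(x)_B+x_N$ is supported on $S$, while $x_B+y(x)_N=m+Pv$ vanishes on $S$. Hence

$$v=-D^{-1}(m+Ev)_S.\tag{15}$$

In the explicit metric, $p(x)-\lambda y^p(x)=x-\lambda y(x)$. So (3) and (15) show that the misclassified set $S^+$ of any working set admissible at $x^\pi$ satisfies

$$\{i\mid(m+Ev)_i<0\}\subset S^+\subset\{i\mid(m+Ev)_i\le0\}.\tag{16}$$

Put

$$\ell=\log n,\qquad\alpha_0=\exp(-\log^3\ell),\qquad\alpha_{k+1}=\alpha_k^{4/3}/\ell.$$

Let $K$ be the largest index with $\alpha_K\ge n^{-1/5}$. Solving the recursion gives

$$K=\frac{\log\ell-3\log\log\ell}{\log(4/3)}+O(1).\tag{17}$$

We write $u\asymp v$ if $\gamma v\le u\le Cv$.

**Lemma 5** *Under the assumptions of Theorem 4, with probability tending to one there are sets $S_0,\dots,S_K\subset B$ such that the vectors $w_k=m_{S_k}$ have the following properties.*

*(a) $|S_k|\asymp\alpha_kn$ and $\|w_k\|\asymp\alpha_k^{3/2}\sqrt n$.*

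*(b) For $k<K$, $(Ew_k)_i\ge2dm_i$ if $i\in S_{k+1}$.*

*(c) For $k<K$, $|(Ew_k)_i|\le dm_i/2$ if $i\notin S_{k+1}$ and $m_i>\ell^2\alpha_k^{3/2}$.*

**Proof.** All estimates below hold simultaneously with probability tending to one.

*Construction.* The sets $T_k=\{i\in B\mid\alpha_k/2<m_i\le\alpha_k\}$ are disjoint. By Lemma 2, $|T_k|\asymp\alpha_kn$. Condition on a value of $\bar z$ for which this, (A1) and (14) hold.

We use the conditioning technique of Bolthausen [4], in its rotation-invariant form [18]. Starting from $S_K=T_K$, we construct independent standard Gaussian vectors $\xi^K,\dots,\xi^0$ in $\Re^n$, and put

$$S_{k-1}=\{i\in T_{k-1}\mid\xi_i^k>0\}.$$

Let $\mathcal V_k$ be the span of $\mathcal V$, the $w_j$ with $j\ge k$, and the $\xi^j_B,\xi^j_N$ with $j>k$. Let $\Pi_k$ be the orthogonal projection on $\mathcal V_k$.

The induction hypothesis is that, given $\xi^j$ and $Ew_j$ for all $j>k$, the law of $E$ is invariant under conjugation by $G(\mathcal V_k)$. For $k=K$ this follows from Lemma 3. Under the hypothesis, $(I-\Pi_k)(Ew_k)_B$ and $(I-\Pi_k)(Ew_k)_N$ have independent uniform directions in their respective subspaces. If either vector vanishes, choose its direction at random.

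Give these directions independent $\chi$-distributed lengths of the appropriate degrees, and add an independent standard Gaussian vector in $\mathcal V_k$. The result $\xi^k$ is standard Gaussian and independent of the past, and

$$Ew_k=\Pi_kEw_k+\beta_k(I-\Pi_k)\xi^k_B+\beta'_k(I-\Pi_k)\xi_N^k,\qquad\beta_k,\beta_k'\ge0.\tag{18}$$

Given the past and $Ew_k$, the vector $\xi^k$ carries no further information about $E$. Also $Ew_k\in\mathcal V_{k-1}$. Thus (I) gives the induction hypothesis for $k-1$.

Binomial and Gaussian tail bounds now give (a), together with

$$\langle w_k,\xi^{k+1}\rangle\ge\gamma\alpha_k^2n,\qquad\|\xi^k\|_\infty\le C\sqrt\ell,\qquad\|\Pi_k\xi^k\|\le\ell,\qquad\|\xi^k_B\|\asymp\|\xi_N^k\|\asymp\sqrt n.\tag{19}$$

*Size of $E_{BB}$.* By concentration, $(Q^2)_{ii}-Q_{ii}^2\ge\delta/2$ for every $i$. This is the squared length of the off-diagonal part of column $i$ of $Q$, whose direction is uniform. Recall that $|B|$ is at least a fixed fraction of $n$. For a small enough $\gamma$, every column therefore has fewer than $|B|/2$ entries of absolute value below $\gamma/\sqrt n$. Consequently $\sum_{i\ne j\in B}Q_{ij}^2\ge\gamma n$. Since $E_{BB}=Q_{BB}^{-1}(I-dQ_{BB})$, we conclude that

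$$\operatorname{tr}(E_{BB})^2\ge\gamma n.$$

Lemma 4, applied to $(E_{BB})^2$ padded with zeros, then gives $\|(Ew_k)_B\|\asymp\|w_k\|$.

*Two nearly orthogonal families.* Choose an orthonormal basis of $\mathcal V$ whose elements are each supported on $B$ or on $N$. For each element $h$, (14) gives $\|h\|_\infty\le C\sqrt{\ell/n}$. The same bound holds for $Eh$. Indeed, (14) applies to its component in $\mathcal V$, and by Lemma 3 its two remaining components have uniform directions.

Consider two families of $O(K)$ vectors:

- the basis elements supported on $B$, all $w_j$, and all $(Ew_j)_B$;
- all basis elements, all $w_j$, and all $\xi^j_B,\xi^j_N$.

Within each family, the cosine between distinct members is $O(\sqrt{\alpha_0\ell})$. To check this, note first that the $w_j$ have disjoint supports of size at most $C\alpha_0n$.

- For the pairs $w_i,(Ew_j)_B$ and $(Ew_i)_B,(Ew_j)_B$, use Lemma 4 for $P$ and for $(E_{BB})^2$.
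- For $h,(Ew_j)_B$, use $\langle h,Ew_j\rangle=\langle Eh,w_j\rangle$ and the bound on $\|Eh\|_\infty$.
- For the other pairs involving a $w_j$, use the bounds on the maximum norms.
- For the remaining pairs, use $\|\Pi_k\xi^k\|\le\ell$.

Since $K\sqrt{\alpha_0\ell}\to0$, both normalized Gram matrices have eigenvalues in $[\frac12,\frac32]$.

We now argue by downward induction on $k$. If $\beta_j>0$ for all $j>k$, then (18) shows that the part of $\mathcal V_k$ supported on $B$ is spanned by members of the first family other than $(Ew_k)_B$. Hence

$$\|\Pi_k(Ew_k)_B\|\le\ell\sqrt{\alpha_0}\,\|w_k\|.$$

It follows from (18) and (19) that $\beta_k\asymp\alpha_k^{3/2}$, which continues the induction.

Thus $(Ew_k)_B-\beta_k\xi_B^k$ lies in $\mathcal V_k$ and has norm at most $C\ell\sqrt{\alpha_0}\|w_k\|$. Expand it, and also $(Ew_k)_N$, in the second family. In such an expansion, each term has norm at most $\sqrt2$ times the norm of the sum. Each term that is not a multiple of some $w_j$ has maximum norm at most $C\sqrt{\ell/n}$ times its Euclidean norm. Therefore, uniformly in $i$ and $k$,

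$$\begin{aligned}(Ew_k)_i&=\beta_k\xi_i^k+\sum_{j\ge k}\zeta_{kj}(w_j)_i+o(\alpha_k^{3/2})&&(i\in B),\\ |(Ew_k)_i|&\le\ell\alpha_k^{3/2}&&(i\in N),\end{aligned}\tag{20}$$

for some coefficients $\zeta_{kj}$ with $\zeta_{kk}=o(1)$.

*Proof of (b) and (c).* For $j\ge k+2$, the margins in $S_j$ are at most $\alpha_k^{16/9}$. These sets are therefore excluded in (c), and (c) follows from (20).

By the symmetry of $E_{BB}$, (19), and (20) at index $k+1$,

$$\langle Ew_k,w_{k+1}\rangle=\langle w_k,Ew_{k+1}\rangle\ge\gamma\alpha_{k+1}^{3/2}\alpha_k^2n\ge\gamma\ell^{3/2}\|w_{k+1}\|^2.$$

On the other hand, $\ell\alpha_k^{3/2}=o(\alpha_{k+1})$. So (20) gives $(Ew_k)_i=(\zeta_{k,k+1}+o(1))m_i$ on $S_{k+1}$. Comparing the two statements gives $\zeta_{k,k+1}\ge\gamma\ell^{3/2}$, which proves (b). □

**Proof of Theorem 4.** Work on the event of Lemma 5 on which (A1) and the conclusion of Lemma 4 for $P$ also hold. Put $\delta_k=\ell^{6k}\alpha_0^{1/4}$. By (17), $\delta_K\to0$.

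Start at the point $x^\pi$ with $S(\pi)=S_0$. We claim that, for every $k\le K$, the iterate $x^k$ is a point $x^\pi$ whose set $S=S(\pi)$ satisfies

$$\|m_S-w_k\|\le\delta_k\|w_k\|.\tag{21}$$

This is clear for $k=0$. Assume it for some $k<K$, and let $S^+=S(\pi_k)$.

By Proposition 2, $\|m_{S^+}\|\le C\|w_k\|$. Hence $r_k\le C\alpha_0^{3/2}=o(1/K)$, and the unit step is accepted by Theorem 1. By (8), the set $U=S\cup S^+\cup S_k\cup S_{k+1}$ has at most $C\alpha_kn$ elements. So $\|E_{UU}\|\le C\sqrt{\alpha_k\ell}$.

By (15) and (21), $v=-w_k/d+h$, where $h$ is supported on $U$ and

$$\|h\|\le C\big(\delta_k+\sqrt{\alpha_k\ell}\big)\|w_k\|.$$

Let $i$ belong to exactly one of $S^+$ and $S_{k+1}$. By (16) and Lemma 5(b), (c), either $m_i\le2|(Eh)_i|$ or $m_i\le\ell^2\alpha_k^{3/2}$. By (A1), at most $C\ell^2\alpha_k^{3/2}n$ coordinates are of the second kind. Therefore

$$\|m_{S^+}-w_{k+1}\|\le C\sqrt n\Big(\sqrt\ell\,\alpha_k^2\big(\delta_k+\sqrt{\alpha_k\ell}\big)+\ell^3\alpha_k^{9/4}\Big).$$

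Since $\|w_{k+1}\|\asymp\sqrt n\,\alpha_k^2\ell^{-3/2}$, the relative error is at most

$$C\big(\ell^2\delta_k+\ell^{5/2}\alpha_k^{1/2}+\ell^{9/2}\alpha_k^{1/4}\big)\le\delta_{k+1}.$$

This proves the claim.

By (21), $S$ is nonempty for every $k\le K$, so $x^k\ne\bar x$. The lower bound now follows from (17). Also $\|x^0-\bar x\|\le C\alpha_0^{3/2}\sqrt n$. The final assertion follows by combining the lower bound with Theorem 3. □

## 8 Conclusion

For well-conditioned bound-constrained quadratic programs with random eigenvectors and a Gaussian linear term, the globalized Newton method becomes superlinear after a number of iterations independent of $n$, and terminates after $O(\log\log n)$ iterations. In the setting of Theorem 4, the leading constant of the worst-case count corresponds exactly to convergence of order $4/3$.

The results count iterations, not arithmetic operations, and their constants depend on the condition number. The lower bound uses a starting point that depends on the data. We have not determined the count from a fixed starting point such as $x^0=0$, or the best constant for two-sided bounds. Singular Hessians, as in the underdetermined Lasso, also remain open.
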